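\documentclass[12pt]{amsart}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\UU}{\mathcal U}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\sg}{\sigma}
\newcommand{\Ga}{\Gamma}
\newcommand{\hx}{\hat x}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Dp}{\Delta^{\mathrm{pr}}}

\begin{document}

\title[Lifshitz tails for optimal harvesting]{Lifshitz tails for optimal harvesting and stocking in seasonal and randomly switching environments}
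\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a harvested and stocked population that is subject to regime switching, seasonality and weak white noise. The revenue depends only on the harvesting rate and is largest at a target rate $M$. Without white noise, a sufficiently large stock can supply any target up to a critical catch $M_c$ forever. We ask how much revenue an optimal manager loses when $\e=M-M_c$ and the noise intensity $\sg$ are small.

For strictly concave growth laws that satisfy a transversality condition, we find the logarithmic asymptotics of the optimal loss, with the sharp constant, however $(\e,\sg)$ tends to zero. The result covers the discounted criterion and, with at least two regimes, the long-run average criterion. When $\sg=0$ and $\e>0$, the exponent has order $\e^{-1/2}$ if one regime is the worst all year, and order $\e^{-1/2}\log(1/\e)$ if the worst regime changes with the season. One explicit integral joins these laws to the Kramers exponent $|\e|^{3/2}/\sg^2$. Neither stocking nor advance knowledge of the regimes changes the leading exponent. Forbidding harvests below the critical population level divides it by two.
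\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:int}

Many fisheries are limited by their fleet or by their market, so there is a catch that the manager would like to land at all times. If the stock can support this catch in every environment, there is nothing to optimize. If the catch is slightly larger, a long run of bad conditions will sooner or later force the manager to harvest less or to restock. In this paper we determine how costly these episodes are under optimal management.

For one-dimensional diffusions, optimal harvesting is well understood; see \cite{AS98, HNUW19, AH22}. Recently \cite{EMS26} studied how the optimal strategy depends on a bound on the harvesting rate, including the limit of large bounds. Regime switching was treated by \cite{SSZ11}, and deterministic seasons by \cite{BS03} and \cite{XBD05}. Our starting point is the model of \cite{HTU22}, which has all three layers of fluctuations and a bounded harvesting-stocking rate. They approximate its value function numerically, since a closed form is out of reach. We show that the value function has explicit asymptotics near the critical catch, in which each layer can be identified.

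The mechanism is a slow passage through a saddle-node bifurcation, and the closest earlier results concern uncontrolled systems. The logistic equation with a constant catch is a Riccati equation. Its rate of blow-up is the integrated density of states of a Schr\"odinger operator \citep{FL60}. At distance $\e$ from the spectral edge of a bounded random potential, this quantity typically has a \emph{Lifshitz tail} $\exp(-c\,\e^{-1/2})$ \citep{L64}. See \cite{BP70} for two-state Markov potentials, \cite{LN88} for the logarithmic corrections caused by continuously distributed disorder, and \cite{GTT14} for a solvable mixture of two noises. For Gaussian noise the exponent has the Kramers form $|\e|^{3/2}/\sg^2$ \citep{H65}, and periodic forcing is discussed by \cite{RDG04}. \cite{B10} derive a crossover between Poisson and Gaussian noise near a bifurcation by formal asymptotics. Escape times of maps with bounded noise are studied by \cite{ZH07} and \cite{O21}, and switching near bifurcations by \cite{HK20}.

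The shapes of our limiting laws are therefore familiar. Those results, however, do not say what a controller can achieve, and a manager who observes the regime may act long before a collapse. We know of no earlier asymptotics for the optimal loss at the critical catch. We also know of no rigorous crossover formula for the three layers together, with or without control. Our contributions are as follows.
\begin{enumerate}
\item Under Assumptions \ref{a:1} and \ref{a:2} below, we prove that the optimal loss is $\exp(-(1+o(1))I)$ for an explicit $I=I(\e,\sg)$. No relation between the small parameters $\e$ and $\sg$ is needed.
\item We find two effects that require both seasons and switching. Each seasonal change of the worst regime contributes a logarithm to $I$. If the regimes also differ in their density dependence, it contributes to the effective curvature of the growth law as well.
\item We show that a feedback which neither stocks nor observes the regime attains this exponent, and that a manager who knows all future regimes cannot improve it.
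\item We show that the exponent becomes $I/2$ if harvesting is forbidden below the critical population level.
\end{enumerate}

Section \ref{sec:for} contains the model and the main theorem. We apply the theorem to Verhulst--Pearl models in Section \ref{sec:ex} and discuss it in Section \ref{sec:disc}. The proofs are in the appendices.

\section{Model and Results}\label{sec:for}

Let $\al(t)$ be an irreducible Markov chain on $\M=\{1,\dots,m_0\}$ with generator $Q=(q_{ij})$, and let $w$ be an independent Brownian motion. The population size solves
\begin{equation}\label{e:sde}
dX(t)=\big(b(t,X(t),\al(t))-U(t)\big)dt+\sg\,\varsigma(t,\al(t))X(t)\,dw(t),
\end{equation}
with $X(0)$ and $\al(0)$ fixed. Here $\sg\ge0$ is the noise intensity. Positive values of $U$ mean harvesting and negative values mean stocking. A strategy is \emph{admissible} if it is progressively measurable for the filtration of $(\al,w)$, takes values in a compact set $\UU$, and \eqref{e:sde} has an adapted solution $X\ge0$. The revenue per unit time, net of costs, is $p(U(t))$.

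The coefficients have period $T$ in time, and $\av f$ denotes the average of $f$ over one period. We write $b_*(t,x)=\min_i b(t,x,i)$ for the worst growth law. Both $\UU$ and $p$ may depend on the \emph{target catch} $M>0$.

\begin{asm}\label{a:1}
There is a constant $K\ge1$, independent of $M$ and $\sg$, for which the following hold.
\begin{itemize}
\item[(a)] For each $i$, the function $b(\cdot,\cdot,i)$ is $T$-periodic in $t$, continuous on $\R\times[0,\infty)$ and $C^2$ on $\R\times(0,\infty)$, with
$$b(t,0,i)=0,\qquad b_{xx}<0,\qquad -K(1+x^K)\le b\le K-x/K.$$
The function $\varsigma(\cdot,i)$ is positive, continuous and $T$-periodic.
\item[(b)] $\av{b_*(\cdot,x_0)}>0$ for some $x_0>0$.
\item[(c)] $[0,M]\subset\UU\subset[-K,K]$, the function $p$ is continuous, and
$$p(M)-p(u)\ge \frac{(M-u)_+^2}{K}\ \text{ on }\UU,\qquad p(M)-p(u)\le K(M-u)\ \text{ on }[0,M].$$
\end{itemize}
\end{asm}

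Part (c) holds for $p(u)=u$ when $\UU$ is an interval containing $0$ with right endpoint $M$, so that $M$ is the fleet capacity. It also holds for $p(u)=Mu-u^2/2$, which describes a quadratic cost or a linear demand curve. Both kinds of revenue are used by \cite{HTU22}.

Fix a discount rate $\delta\ge0$ and put $l(t)=\E[p(M)-p(U(t))]$. The \emph{loss} of a strategy is
$$
\Delta(U)=\delta\int_0^\infty e^{-\delta t}l(t)\,dt\quad(\delta>0),\qquad
\Delta(U)=\limsup_{t\to\infty}\frac1t\int_0^t l(s)\,ds\quad(\delta=0).
$$
The \emph{optimal loss} $\Delta$ is the infimum over admissible strategies. For $\delta>0$ the usual value function is $V=(p(M)-\Delta)/\delta$. For $\delta=0$ the optimal long-run revenue is $p(M)-\Delta$.

\subsection{The critical catch}
Let $M_c$ be the supremum of those $M$ for which
\begin{equation}\label{e:worst}
x'=b_*(t,x)-M
\end{equation}
has a positive $T$-periodic solution.

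\begin{lem}\label{l:orbit}
Suppose Assumption \ref{a:1} holds. Then $0<M_c<\infty$, and for $M=M_c$ equation \eqref{e:worst} has exactly one positive $T$-periodic solution $\hx$. If $\sg=0$, $M\le M_c$ and $X(0)\ge\hx(0)$, then $\Delta=0$.
\end{lem}

We call $\hx(t)$ the \emph{critical level}. Without seasons, it is the level of maximum sustainable yield for $b_*$. The advantage of regime $i$ at this level is
$$d(t,i)=b(t,\hx(t),i)-b_*(t,\hx(t))\ge0 .$$
We require ties for the worst regime to be isolated and transversal.

\begin{asm}\label{a:2}
There are $k\ge0$ times $t_1<\dots<t_k$ in $[0,T)$, repeated periodically, outside which exactly one regime $i_*(t)$ has $d(t,i)=0$. At $t_j$ exactly two regimes $i_j^-,i_j^+$ have this property, and $q_{i_j^-i_j^+}>0$. The difference $D_j(t,x)=b(t,x,i_j^-)-b(t,x,i_j^+)$ satisfies
$$c_j:=\frac{d}{dt}D_j(t,\hx(t))\Big|_{t=t_j}>0 .$$
\end{asm}

Thus the worst regime changes from $i_j^-$ to $i_j^+$ at time $t_j$. If $k=0$, then $i_*$ is constant. We show in Appendix \ref{app:A} that $b_x(t,\hx(t),i_*(t))$ has mean zero. Hence there is a unique positive, periodic, Lipschitz function $\lambda$ with
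$$\lambda'=-b_x(t,\hx,i_*)\lambda,\qquad\av\lambda=1 .$$
Put $\beta_j=\partial_xD_j(t_j,\hx(t_j))$ and
$$
a_0(t)=\frac{|b_{xx}(t,\hx,i_*)|}{2\lambda(t)},\qquad
a_j=\frac{\beta_j^2}{2T\lambda(t_j)c_j},\qquad
m(t)=\lambda(t)\hx(t)\varsigma(t,i_*(t)).
$$
The model enters our result through three quantities:
\begin{equation}\label{e:avg}
a=\av{a_0}+\sum_{j=1}^ka_j,\qquad v=\av{m^2},\qquad
g=\begin{cases}\delta+|q_{i_*i_*}|,&k=0,\\[2pt] \dfrac{k}{2T}\log\dfrac1{|\e|+\sg},&k\ge1,\end{cases}
\end{equation}
where $\e=M-M_c$. Define
\begin{equation}\label{e:I}
I(\e,\sg)=\int_{\R}\frac{2g\,dz}{az^2+\e+\sqrt{(az^2+\e)^2+2gv\sg^2}} .
\end{equation}

\subsection{The optimal loss}
Call a strategy \emph{precautionary} if $U(t)\le0$ whenever $X(t)\le\hx(t)$. Let $\Dp$ be the infimum of the loss over admissible precautionary strategies. We write $f\sim f'$ when $f/f'\to1$.

\begin{thm}\label{t:main}
Suppose Assumptions \ref{a:1} and \ref{a:2} hold, $X(0)>\hx(0)$, and $\delta>0$ or $m_0\ge2$. Let $(\e,\sg)\to(0,0)$ in any way such that $\sg>0$ or $\e>0$. Then $I(\e,\sg)\to\infty$ and
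$$\log\Delta\sim-I(\e,\sg),\qquad \log\Dp\sim-\tfrac12I(\e,\sg).$$
Both statements remain true if the infima are restricted to feedbacks $U(t)=u(t,X(t))\in[0,M]$. They also remain true if strategies may depend on the whole path of $\al$, including its future.
\end{thm}

\begin{cor}\label{c:three}
In the setting of Theorem \ref{t:main}, and with $\mathrm B$ the Beta function,
$$
-\log\Delta\sim
\begin{cases}
\dfrac{\pi g}{\sqrt{a\e}},&\text{if }\e>0\text{ and }\sg\sqrt g=o(\e),\\[12pt]
\dfrac{2^{1/4}\,\mathrm B(\frac14,\frac32)\,g^{3/4}}{a^{1/2}v^{1/4}\sg^{1/2}},&\text{if }\e=o(\sg\sqrt g),\\[12pt]
\dfrac{8|\e|^{3/2}}{3\sqrt a\,v\sg^2},&\text{if }\e<0\text{ and }\sg\sqrt g=o(|\e|).
\end{cases}
$$
\end{cor}

\textit{\textbf{Biological interpretation}: Suppose there is no white noise and the target is slightly too large. Under the worst conditions the stock needs a time of about $\pi/\sqrt{a\e}$ to decline past the critical level, and a short good spell during that time rescues it. The number $g$ is the rate at which so long a run of bad conditions is discounted, by its improbability and by the interest rate. If the worst regime depends on the season, the environment must also switch at nearly the right moment $k$ times a year. This produces the logarithm. A precautionary manager closes the fishery halfway through the decline, so a bad run of half the length already causes a loss.}

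\begin{rem}
The following heuristic explains \eqref{e:I}. While the worst regime lasts, the weighted deficit $z=\lambda(\hx-X)$ under full harvesting behaves, after averaging over the seasons, like the solution of $dz=(az^2+\e)dt+\sg\sqrt v\,dw$. Kill this process at rate $g$. The integrand in \eqref{e:I} is the positive root $s$ of the associated Hamilton--Jacobi equation
\begin{equation}\label{e:HJ}
s(az^2+\e)+\tfrac12v\sg^2s^2=g .
\end{equation}
The terms $a_j$ appear because the most damaging moment for a switch depends on the population size.
\end{rem}

\section{Examples}\label{sec:ex}

Throughout this section $\varsigma\equiv1$.

\subsection{Switching in the Verhulst--Pearl model}
Let $b(x,i)=x(\mu(i)-\kappa x)$, and suppose that the smallest growth rate $\mu_*$ is positive and belongs to a single regime. Then
$$M_c=\frac{\mu_*^2}{4\kappa},\qquad \hx=\frac{\mu_*}{2\kappa},\qquad k=0,\qquad a=\kappa,\qquad v=\hx^2.$$
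\cite{HTU22} take $\mu(i)=4-i$, $\kappa=2$, $q_{12}=q_{21}=0.1$ and $\delta=0.02$. This gives $M_c=\hx=1/2$ and $g=0.12$. With these values and $\sg=0$, we get $\log\Delta\sim-0.12\,\pi/\sqrt{2\e}$. Their simulations use $\sg=1$, which is outside the weak-noise limit considered here.

\subsection{Seasons that change the worst regime}
Let $b(t,x,i)=x(\mu(t,i)-\kappa x)$ and $\mu_*(t)=\min_i\mu(t,i)$, and suppose our assumptions hold. Multiply the equation for $\hx$ by $f^2$, where $f$ is periodic and Lipschitz. Integrating by parts and completing the square gives
$$\kappa M_c=\min_{\av{f^2}=1}\big\langle (f'+\tfrac12\mu_*f)^2\big\rangle ,$$
with the minimum attained at $f=\sqrt\lambda$. So $M_c$ and $a=\kappa\av{1/\lambda}$ come from one periodic eigenvalue problem.

For the seasonal example $\mu(t,i)=4-i+\sin2\pi t$ of \cite{HTU22} we have $k=0$, and the exponent for $\sg=0$ still has order $\e^{-1/2}$. Now take two regimes with opposite seasons, $\mu(t,i)=3+(-1)^i\sin2\pi t$. Then $T=1$ and $k=2$, so for $\sg=0$
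$$\log\Delta\sim-\frac{\pi\log(1/\e)}{\sqrt{a\e}} .$$
The right side depends on neither the switching rates nor the discount rate. At the critical catch $\e=0$, the exponent has order $\sg^{-1/2}(\log(1/\sg))^{3/4}$, a law that involves all three layers.

In these examples $\beta_j=0$. If the competition rate also depends on the regime, then $\beta_j=\hx(t_j)(\kappa(i_j^+)-\kappa(i_j^-))$, and the terms $a_j$ in \eqref{e:avg} are needed.

\subsection{A permanent tie}
Let $b(x,1)=x(3-x)$ and $b(x,2)=x(5-3x)$. Then $\hx=1$ and $M_c=2$. The two regimes are tied at all times, so Assumption \ref{a:2} fails. The loss is then no longer exponentially small, which shows that the assumption cannot be dropped.

\begin{prop}\label{p:tie}
In this example, with $\sg=0$ and Assumption \ref{a:1}(c), there is a constant $C$ such that $\Delta\ge\e^C$ for all small $\e>0$.
\end{prop}

\section{Discussion}\label{sec:disc}

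Near the critical catch the three layers play different roles. The critical catch depends on the seasonal growth laws of the regimes, but not on the switching rates. The switching rates enter the leading exponent only when one regime is the worst all year. Otherwise they are replaced by the number of seasonal changes of the worst regime. White noise begins to matter when $\sg\sqrt g$ is comparable to $|\e|$.

For management, the position of the closure level matters more at this order than monitoring the regime or stocking. Theorem \ref{t:main} gives $\Dp=\Delta^{1/2+o(1)}$. The strategies in Appendix \ref{app:B} recover any fraction less than one of the full exponent with a closure level that lies below $\hx$ by a vanishing amount. Both losses are very small, so the precautionary rule is still cheap in absolute terms.

Our results are logarithmic and concern weak noise. We have not identified the prefactor of the loss or the exactly optimal strategy. We have also not treated prices that depend on the population size, or found the sharp rate for permanent ties.

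\appendix

\section{The Critical Level and the Scaling}\label{app:A}

\subsection{The critical level}

\begin{proof}[Proof of Lemma \ref{l:orbit}]
The function $b_*$ is strictly concave in $x$ and locally Lipschitz for $x>0$. We first note that
\begin{equation}\label{e:P}
\text{if \eqref{e:worst} has a positive solution on $[0,T]$ with $x(T)>x(0)$, then $M<M_c$.}
\end{equation}
Indeed, the inequality persists for a slightly larger $M$. For that value, $x(t+nT)$ is bounded and increases with $n$ by comparison. It therefore converges to a positive periodic solution.

By concavity, $b_*(t,x)\ge x\,b_*(t,x_0)/x_0$ for $x\le x_0$. Assumption \ref{a:1}(b) then shows that \eqref{e:P} applies with $M=0$ and a small $x(0)$. Hence $M_c>0$, and clearly $M_c\le K$.

A periodic solution satisfies $b_*(t,x(t))=M$ at its maximum and at its minimum. The positive periodic solutions with $M\ge M_c/2$ thus take values in a fixed compact subset of $(0,\infty)$. The Arzel\`a--Ascoli theorem gives one for $M=M_c$. The average of two different ones would be a strict periodic subsolution, contradicting \eqref{e:P}.

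Finally, let $\sg=0$, $M\le M_c$ and $X(0)\ge\hx(0)$. By comparison, the strategy $U\equiv M$ keeps $X\ge\hx$. It is therefore admissible, and its loss is zero.
\end{proof}

Now suppose Assumption \ref{a:2} holds. Let $x_\eta$ solve \eqref{e:worst} with $M=M_c$ and $x_\eta(0)=\hx(0)+\eta$. As $\eta\to0$, dominated convergence gives
$$\frac{x_\eta(T)-\hx(T)}\eta=\exp\int_0^T\frac{b_*(t,x_\eta)-b_*(t,\hx)}{x_\eta-\hx}\,dt\longrightarrow\exp\int_0^Tb_x(t,\hx,i_*)\,dt .$$
If the limit were not $1$, then $x_\eta(T)>x_\eta(0)$ for small $\eta$ of a suitable sign, contradicting \eqref{e:P}. So $b_x(t,\hx,i_*)$ has mean zero, and $\lambda$ is well defined.

\subsection{The scaling}
Put $\e_-=\max(-\e,0)$ and
$$\rho^2=|\e|+\sg\sqrt g,\qquad \Ga=g+\e_-^2/\sg^2,$$
where $\Ga=g$ if $\e\ge0$. Under the hypotheses of Theorem \ref{t:main}, $g$ is bounded away from zero, $\rho\to0$ and $\sg=O(\rho^2)$. If $k\ge1$, then
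\begin{equation}\label{e:g}
g\sim\frac kT\log\frac1\rho .
\end{equation}
It suffices to prove the theorem along a subsequence of an arbitrary sequence of parameters. We may therefore assume that
$$\e/\rho^2\to\bar\e\in[-1,1],\qquad g/\Ga\to\bar g\in[0,1],\qquad \sg^2\Ga/\rho^4\to\bar\sg^2\in[0,1].$$
The definitions show that $\bar\sg=0$ forces $\bar\e=\bar g=1$. They also show that $\bar g=0$ forces $\bar\e=-1$ and $\bar\sg=1$. Let $\theta_*(\xi)\ge0$ be the largest root in $\theta$ of
$$H(\xi,\theta)=\theta(a\xi^2+\bar\e)+\tfrac12v\bar\sg^2\theta^2-\bar g .$$

Substitute $z=\rho\xi$ and $s=\Ga\theta/\rho^2$ in \eqref{e:HJ}. The rescaled positive root converges to $\theta_*(\xi)$ and is bounded by a multiple of $(1+\xi^2)^{-1}$. Hence
\begin{equation}\label{e:J}
I\sim\frac\Ga\rho J,\qquad J=\int_\R\theta_*(\xi)\,d\xi\in(0,\infty).
\end{equation}
In particular $I\to\infty$. Fixed powers of $\rho$ and $\Ga$, and factors $e^{O(\Ga)}$, are all $e^{o(\Ga/\rho)}$.

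\begin{proof}[Proof of Corollary \ref{c:three}, given Theorem \ref{t:main}]
The three cases correspond to $(\bar\e,\bar g,\bar\sg)=(1,1,0)$, $(0,1,1)$ and $(-1,0,1)$. Computing the area under $\theta_*$ by horizontal slices gives
$$J=\frac2{\sqrt a}\int_0^\infty\Big(\frac{\bar g}\theta-\bar\e-\frac{v\bar\sg^2\theta}2\Big)_+^{1/2}d\theta .$$
The three values of $\sqrt a\,J$ are $\pi$, $(2/v)^{1/4}\mathrm B(\frac14,\frac32)$ and $8/(3v)$. Now use \eqref{e:J}.
\end{proof}

In the remaining appendices, $c$ and $C$ are positive constants that do not depend on $\rho$ and may change from line to line. Inequalities are asserted for small $\rho$.

\section{The Upper Bound}\label{app:B}

We construct a feedback and a Lyapunov function for it. The Lyapunov function has one factor for the regime and one for the population.

\subsection{The factor for the regime}
Let $S=\rho^{-2}/\log(1/\rho)$.

\begin{lem}\label{l:h}
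Fix $\eta\in(0,1)$. There is a function $h(t,i)$, periodic and $C^1$ in $t$, such that $\rho^C\le h\le\rho^{-C}$ and
$$h_t+Qh-\delta h\le\big(Sd-(1-\eta)g\big)h .$$
\end{lem}

\begin{proof}
Put $\Pi(t,i,u)=\E\big[\exp(-S\int_t^{t+u}d(s,\al(s))ds)\mid\al(t)=i\big]$. We claim that
\begin{equation}\label{e:Pi}
e^{-\delta u}\,\Pi(t,i,u)\le\rho^{-C}e^{-(1-\eta/2)gu}\qquad\text{for all }t,\ i\text{ and }u\ge0.
\end{equation}
If $k=0$, then $d\ge c$ outside the regime $i_*$. Hence $\sup_{t,i}\Pi(t,i,1)\to e^{-|q_{i_*i_*}|}=e^{\delta-g}$, and the Markov property gives \eqref{e:Pi}.

If $k\ge1$, let $u_0=S^{-1/2}\log S$ and consider the windows $[t_j-u_0,t_j+u_0]$. From any state at the start of a window, the chain jumps in the window with probability at most $Cu_0$. If it does not jump, the integral of $d$ over the window is at least $cu_0^2$, by Assumption \ref{a:2}. Each window thus contributes a factor of at most $Cu_0+e^{-cSu_0^2}=\rho^{1+o(1)}$. An interval of length $u$ contains at least $k(u/T-2)$ disjoint windows. Now \eqref{e:Pi} follows from the Markov property and \eqref{e:g}.

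Define
$$h(t,i)=\int_0^\infty e^{((1-\eta)g-\delta)u}\,\Pi(t,i,u)\,du.$$
The upper bound follows from \eqref{e:Pi}, and $h\ge1/(\delta+S\max d)$ gives the lower bound. The backward equation yields $h_t+Qh-\delta h=(Sd-(1-\eta)g)h-1$.
\end{proof}

\subsection{A coordinate for the population}
Fix $N\ge K$ so large that $N\ge2\lambda\hx$ and $|(\log\lambda\hx)'|\le NM_c/(2\hx)$. For $x>0$ let
$$\zeta=\frac{\lambda\hx}N\Big(\Big(\frac{\hx}x\Big)^N-1\Big)>-\frac12,\qquad y=\log(1+\zeta),\qquad G=-xy_x=\frac{\lambda\hx+N\zeta}{1+\zeta}\in(0,N].$$
The coordinate $y$ has the sign of $\hx-x$. While $X>0$, It\^o's formula gives
$$dy=\Big(F(t,X,\al)-\frac GX(M-U)\Big)dt-\sg\varsigma G\,dw,$$
where
$$F=(\log\lambda\hx)'\frac{\zeta}{1+\zeta}+G\Big(\frac{\hx'}{\hx}-\frac{b(t,x,i)-M}x\Big)+\frac12\sg^2\varsigma^2G(N+1-G).$$
Here and below, statements involving time derivatives hold outside finitely many times per period.

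\begin{lem}\label{l:F}
\begin{itemize}
\item[(a)] If $x\ge\hx$, then $F\le C$.
\item[(b)] If $x\le\hx$, then $F-GM/x\le-c$.
\item[(c)] Fix $A>0$. Uniformly for $|y|\le A\rho$, we have $x=\hx-y/\lambda+O(\rho^2)$, $G=\lambda\hx+O(\rho)$ and
$$F(t,x,i_*(t))=\tilde a(t)y^2+\lambda(t)\e+o(\rho^2),$$
where $\tilde a$ is periodic and piecewise continuous, with $\av{\tilde a}=\av{a_0}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from $G\le Cx^{-N}$ and $b\ge-K(1+x^K)$.

For $x\le\hx$ we have $G\ge\lambda\hx$ and $0\le\zeta/(1+\zeta)\le G/N$. Concavity gives $b(t,x,i)/x\ge b_*(t,\hx)/\hx=(\hx'+M_c)/\hx$. By the choice of $N$, it follows that $F-GM/x\le-GM_c/(2\hx)+O(\sg^2)$. This proves (b).

For (c), let $z=\lambda(\hx-x)$. Then $y$ is a smooth function of $z$ and $\lambda\hx$, with
$$y=z+\Big(\frac{N+1}{2\lambda\hx}-\frac12\Big)z^2+O(z^3).$$
Along $x'=b(t,x,i_*)-M$, the definition of $\lambda$ and Taylor's formula give $z'=\lambda\e+a_0z^2+o(z^2)$. So (c) holds with $\tilde a=a_0+\big(\frac{N+1}{2\lambda\hx}\big)'$.
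\end{proof}

\subsection{The strategy and its Lyapunov function}
Fix $\vartheta\in(0,1)$ and $A>0$ such that $\theta_*>0$ on $[-A,A]$. Choose a smooth positive function $\theta$ on $\R$ that is constant outside a bounded set and equals $\vartheta\theta_*$ on $[-A,A]$. On that interval
\begin{equation}\label{e:strict}
H(\xi,\theta(\xi))=-(1-\vartheta)\big(\bar g+\tfrac12v\bar\sg^2\vartheta\theta_*^2\big)\le-c .
\end{equation}
Write $\xi=y/\rho$, take $\xi_1\in\{0,A\}$, and use the feedback
$$U=M\min\{1,(\xi_1-\xi)_+/\rho\}.$$
It is precautionary if $\xi_1=0$. It is locally Lipschitz in $x>0$, and it vanishes for small $x$, where $b/x$ is bounded below. Since also $b\le K$, equation \eqref{e:sde} has a global positive solution.

We next compare the regimes for $|\xi|\le A$. There is a constant $C_1$ such that
$$|b(t,x,i)-b(t,x,i_*(t))-d(t,i)|\le C_1\rho/2 .$$
Consequently
\begin{equation}\label{e:far}
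F(t,x,i)-F(t,x,i_*)\le-c\,d(t,i)\qquad\text{if }d(t,i)\ge C_1\rho .
\end{equation}
Suppose instead that $i\ne i_*(t)$ and $d(t,i)<C_1\rho$. By Assumption \ref{a:2}, we then have $i\in\{i_j^-,i_j^+\}$ and $t=t_j+\rho\tau$ for some $j$, with $|\tau|$ at most a constant $C_2$. Since $D_j(t,x)=\rho\,(c_j\tau-\beta_j\xi/\lambda(t_j))+o(\rho)$, we get
\begin{equation}\label{e:near}
F(t,x,i)-F(t,x,i_*)=\rho\big(\operatorname{sgn}(\tau)\beta_j\xi-\lambda(t_j)c_j|\tau|\big)+o(\rho).
\end{equation}

Let $\eta>0$ be small, and let $f$ be a smooth function with $r_++\eta\le f(r)\le r_++2\eta$. Put
$$\Lambda(t,\xi)=\rho^{-1}f\big(\operatorname{sgn}(\tau)\beta_j\xi-\lambda(t_j)c_j|\tau|\big)\qquad\text{if }t=t_j+\rho\tau,\ |\tau|\le C_2,$$
and $\Lambda=0$ at all other times. The positive part of the argument of $f$ has integral $Ta_j\xi^2$ over $\tau\in\R$. Therefore the function
$$\Xi(t,\xi)=\theta\big(\tilde a\xi^2+\lambda\bar\e+\Lambda\big)+\tfrac12\bar\sg^2m^2\theta^2$$
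satisfies $\av{\Xi(\cdot,\xi)}-(1-\eta)\bar g\le H(\xi,\theta(\xi))+C\eta$ on $[-A,A]$, with $C$ independent of $\eta$. By \eqref{e:strict} we can fix $\eta$ so that
\begin{equation}\label{e:Xi}
\av{\Xi(\cdot,\xi)}-(1-\eta)\bar g\le-c\qquad\text{for }|\xi|\le A.
\end{equation}

Let $\chi(t,\xi)$ be $-\int_0^t(\Xi(s,\xi)-\av{\Xi(\cdot,\xi)})\,ds$, multiplied by a smooth compactly supported function of $\xi$ that equals $1$ on $[-A,A]$. Then $\chi$ is periodic and $\chi_t=O(1/\rho)$. The functions $\chi$, $\chi_\xi$ and $\chi_{\xi\xi}$ are bounded uniformly in $\rho$. With $h$ from Lemma \ref{l:h}, define
$$\Phi(t,y)=\frac\Ga\rho\int_{-A}^{y/\rho}\theta(\xi)\,d\xi+\Ga\chi(t,y/\rho),\qquad W=h(t,i)\,e^{\Phi(t,y)}.$$
Uniformly in $(t,y)$,
$$\Phi_y=\Ga\rho^{-2}(\theta+O(\rho)),\qquad \sg^2(\Phi_y^2+\Phi_{yy})=\Ga(\bar\sg^2\theta^2+o(1)).$$
Let $\mathcal L$ be the generator of the controlled process $(t,X,\al)$, and put $R=(\mathcal LW-\delta W)/W$. Lemma \ref{l:h} gives
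\begin{equation}\label{e:R}
R\le\Ga\chi_t+\Phi_y\Big(F-\frac Gx(M-U)\Big)+\frac\Ga2\varsigma^2G^2\big(\bar\sg^2\theta^2+o(1)\big)+Sd-(1-\eta)g .
\end{equation}
We estimate the right side in three regions.

\emph{The region $-A\le\xi\le\xi_1$.} If $i=i_*(t)$, then $d=0$. By Lemma \ref{l:F}(c), the right side of \eqref{e:R} is at most
$$\Ga\big(\chi_t+\Xi-\theta\Lambda-(1-\eta)\bar g+o(1)\big)-(M-U).$$
Replacing $i_*$ by another regime $i$ adds
$$\Phi_y\big(F(t,x,i)-F(t,x,i_*)\big)+Sd+O(\Ga).$$
In case \eqref{e:far} this is negative, because $S=o(\rho^{-2})$ and $d\ge C_1\rho$. In case \eqref{e:near} it is at most
$$\Ga\theta\Lambda-c\eta\Ga/\rho+O(S\rho)+O(\Ga)\le\Ga\theta\Lambda.$$
Now $\Lambda\ge0$ and $\chi_t+\Xi=\av\Xi$. So \eqref{e:Xi} gives $R\le-(M-U)$ in every regime.

\emph{The region $\xi>\xi_1$.} Here $U=0$ and $x<\hx$. By Lemma \ref{l:F}(b),
$$R\le O(\Ga/\rho)-c\Ga/\rho^2+O(S)\le-M.$$

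\emph{The region $\xi<-A$.} Here $U=M$ and $W\le\rho^{-C}e^{C\Ga}$. By Lemma \ref{l:F}(a), $R\le C\Ga/\rho^2$.

We have $U<M$ only where $\xi>\xi_1-\rho$. The three estimates therefore give
$$\mathcal LW-\delta W\le B_0-B_1(M-U),$$
with constants satisfying
$$\log B_0=o(\Ga/\rho),\qquad\log B_1=\frac\Ga\rho\Big(\int_{-A}^{\xi_1}\theta+o(1)\Big).$$
Since $X(0)>\hx(0)$, the initial state lies in the third region. We may thus also assume that the initial value of $W$ is at most $B_0$. Apply Dynkin's formula up to the exit times of $X$ from compact subsets of $(0,\infty)$, and use $W\ge0$. We obtain
$$B_1\,\E\int_0^te^{-\delta s}(M-U(s))\,ds\le B_0+B_0\int_0^te^{-\delta s}ds .$$
By Assumption \ref{a:1}(c), $\Delta(U)\le K(1+\delta)B_0/B_1$, both for $\delta>0$ and for $\delta=0$.

Finally, let $\vartheta\uparrow1$ and let $[-A,A]$ exhaust the set $\{\theta_*>0\}$. Since $\theta_*$ is even, the choices $\xi_1=A$ and $\xi_1=0$ give
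\begin{equation}\label{e:upper}
\limsup\frac\rho\Ga\log\Delta\le-J,\qquad\limsup\frac\rho\Ga\log\Dp\le-\frac J2 .
\end{equation}
Only feedbacks $u(t,X(t))\in[0,M]$ have been used.

\section{The Lower Bound}\label{app:C}

In this appendix strategies may depend on the whole path of $\al$. We exhibit an unfavorable environment and a weight $\psi$ for which every strategy has a positive weighted shortfall $\int\psi(M-U)\,dt$ on average.

\subsection{The profile of the weight}

\begin{lem}\label{l:phi}
For every $\eta>0$ there are $L>0$ and $\varphi\in C^1[0,L]$ with the following properties. The function $\varphi$ vanishes at $0$, increases on $[0,L/2]$ and is symmetric about $L/2$. Moreover,
$$\int_0^L\Big(\bar\e\varphi^2+v\bar\sg^2\varphi^4-\frac{\varphi'^2}a\Big)>0,\qquad \bar gL+\frac{v\bar\sg^2}2\int_0^L\varphi^4\le J+\eta .$$
\end{lem}

\begin{proof}
The integral $J$ is continuous in $\bar g$. We may therefore increase $\bar g$ slightly and assume $\bar g>0$. The equation
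$$\xi'=a\xi^2+\bar\e+v\bar\sg^2\theta_*(\xi)=\sqrt{(a\xi^2+\bar\e)^2+2\bar gv\bar\sg^2}>0$$
has a solution that runs from $-\infty$ to $\infty$ on a bounded interval $(0,L_0)$. Put $\theta=\theta_*(\xi(\cdot))$ and $\varphi_0=\sqrt\theta$. Differentiating $H(\xi,\theta)=0$ gives $\theta'=-2a\xi\theta$, so $\varphi_0'=-a\xi\varphi_0$. At both ends $a\xi^2\theta\to\bar g$. Hence $\varphi_0$ extends to a $C^1$ function on $[0,L_0]$ of the required shape. Direct computation gives
$$\bar\e\varphi_0^2+v\bar\sg^2\varphi_0^4-\varphi_0'^2/a=(\theta\xi)',\qquad\bar g+\tfrac12v\bar\sg^2\varphi_0^4=\theta\xi' .$$
The integrals of these two expressions are $0$ and $J$.

Take $\varphi(\tau)=\varphi_0(\tau/s)$ and $L=sL_0$, with $s>1$ close to $1$. The two quantities in the lemma become $(s-s^{-1})\int\varphi_0'^2/a>0$ and $sJ$.
\end{proof}

Let $L'=L$ for a general strategy and $L'=L/2$ for a precautionary one. Fix $t_-\ge0$ and put $t_+=t_-+L'/\rho$. All estimates below are uniform in $t_-$ and in the strategy.

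On $[t_-,t_+]$ define
$$\varphi_t=\varphi(\rho(t-t_-)),\qquad\Theta(t)=\varphi_t^2+\rho^{3/2},$$
and keep $\Theta$ constant after $t_+$. For $n\ge0$ put
$$\Theta_n=\Theta(t_-+nT),\qquad\omega_n=\frac1T\log\frac{\Theta_{n+1}}{\Theta_n}.$$
Let $\omega(t)=\omega_n$ on the $n$th period $[t_-+nT,t_-+(n+1)T)$. We have $|\Theta'/\Theta|\le C\rho^{1/4}$, and $\log\Theta$ has total variation $O(\log(1/\rho))$. Therefore
\begin{equation}\label{e:om}
\max_n|\omega_n|\le C\rho^{1/4},\qquad\sum_n\omega_n^2\to0 .
\end{equation}
Jensen's inequality on each period gives
\begin{equation}\label{e:K}
\mathcal K:=\sum_nT\Theta_n\omega_n^2\le(1+o(1))\int_{t_-}^{t_+}\frac{\Theta'^2}\Theta\,dt\le(4+o(1))\,\rho\int_0^{L'}\varphi'^2 .
\end{equation}

\subsection{An unfavorable path of regimes}
Let $\iota$ be the right-continuous path obtained from $i_*$ by moving each change $t_j\in[t_-,t_+]$ to $t_j+u_j$, where
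$$u_j=-\frac{\omega(t_j)\beta_j}{2a\lambda(t_j)c_j}.$$
Put $u=\rho/\log(1/\rho)$. Let $\mathcal A$ be the event that
\begin{itemize}
\item $\al(t_-+\rho^2)=\iota(t_-+\rho^2)$;
\item each jump of $\iota$ in $(t_-+\rho^2,t_+]$ is made by $\al$ with a delay of at most $u$;
\item $\al$ has no other jump in $(t_-+\rho^2,t_+]$.
\end{itemize}
By irreducibility, the first condition has probability at least $\rho^C$. If $k=0$, the others have conditional probability $\exp(-|q_{i_*i_*}|(L'/\rho-\rho^2))$. If $k\ge1$, their conditional probability is at least $(cu)^{k(L'/(\rho T)+2)}e^{-C/\rho}$. Using \eqref{e:g}, we get in both cases
\begin{equation}\label{e:PA}
e^{-\delta L'/\rho}\,\PP(\mathcal A)\ge\exp\big(-(1+o(1))\,gL'/\rho\big).
\end{equation}

From now on we condition on a path of $\al$ in $\mathcal A$. The estimates are uniform over such paths. In each period within $[t_-,t_+]$, the set where $\al\ne i_*$ has measure $O(\rho^{1/4})$. Define $\psi$ by
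$$\psi(t_-)=\lambda(t_-)\Theta(t_-),\qquad\frac{\psi'}\psi=r(t)-b_x(t,\hx,\al(t)),\qquad r(t)=\frac{\omega(t)a_0(t)}a .$$

\begin{lem}\label{l:psi}
Uniformly on $[t_-,t_+]$ we have $\psi=(1+o(1))\lambda\Theta$. Moreover,
$$\int_{t_-}^{t_+}\psi\Big(\frac{r^2}{2|b_{xx}(t,\hx,\al)|}+d(t,\al)\Big)dt\le\frac\rho a\int_0^{L'}\varphi'^2+o(\rho).$$
\end{lem}

\begin{proof}
We have $(\log(\psi/\lambda))'=r+b_x(t,\hx,i_*)-b_x(t,\hx,\al)$. The integral of $r$ over the $n$th period is $T\omega_n\av{a_0}/a$. A change $t_j$ in that period contributes
$$-\beta_ju_j+O(u_j^2+u)=T\omega_na_j/a+O(\omega_n^2+u).$$
By \eqref{e:avg}, the main terms add up to $T\omega_n=\log(\Theta_{n+1}/\Theta_n)$. The total error, including the initial stretch and incomplete periods, is $O(\sum_n\omega_n^2+u/\rho+\rho^{1/4})$. This tends to zero by \eqref{e:om}, which proves the first claim.

Since $|b_{xx}(t,\hx,i_*)|=2\lambda a_0$, the term with $r^2$ integrates to at most $(1+o(1))\mathcal K\av{a_0}/(4a^2)$. The term with $d$ contributes $O(\rho^2)$ on $[t_-,t_-+\rho^2]$. After that it vanishes except near the changes. A change $t_j$ in the $n$th period contributes at most
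$$(1+o(1))\lambda(t_j)\Theta_n\frac{c_j(|u_j|+u)^2}2\le(1+o(1))\frac{T\Theta_n\omega_n^2\,a_j}{4a^2}+o(\rho^2).$$
Here we used $(|u_j|+u)^2\le(1+u/\rho)u_j^2+(1+\rho/u)u^2$. There are $O(1/\rho)$ changes, so the whole integral is at most $(1+o(1))\mathcal K/(4a)+o(\rho)$. Now apply \eqref{e:K}.
\end{proof}

\subsection{Every strategy falls short}
Let $\nu(t)=\sg\Ga\rho^{-2}\varphi_t^2m(t)$ on $[t_-,t_+]$, and $\nu=0$ elsewhere. Let $\widetilde\PP$ be the Girsanov measure under which $\tilde w=w+\int_0^\cdot\nu\,dt$ is a Brownian motion. The function $\nu$ is deterministic, so $\al$ keeps its law and is independent of $\tilde w$. We write $\E_\al$ and $\widetilde\E_\al$ for expectations given the path of $\al$. Note that $\sg\nu=O(\rho^2)$ and
\begin{equation}\label{e:ent}
\mathcal H:=\frac12\int\nu^2dt=\frac\Ga\rho\Big(\frac{v\bar\sg^2}2\int_0^{L'}\varphi^4+o(1)\Big).
\end{equation}
We have $b-U\le2K-X/K$ and $\nu\ge0$, and $\sg$ is small. So It\^o's formula gives $\sup_t\widetilde\E_\al X(t)^2\le C$.

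Put $B(t,x)=b(t,\hx,\al)+b_x(t,\hx,\al)(x-\hx)-b(t,x,\al)$. Then
\begin{equation}\label{e:id}
\begin{split}
d\big[\psi(\hx-X)\big]={}&\psi\Big[(r-\sg\varsigma\nu)(\hx-X)+B(t,X)-d(t,\al)+\e+\sg\varsigma\nu\hx\Big]dt\\
&-\psi(M-U)\,dt-\psi\sg\varsigma X\,d\tilde w .
\end{split}
\end{equation}
For small $s$, the convex function $x\mapsto s(\hx-x)+B(t,x)$ on $[0,\infty)$ has its minimum within $O(s)$ of $\hx$. The minimum value is $-(1+o(1))s^2/(2|b_{xx}(t,\hx,\al)|)$. We use this with $s=r-\sg\varsigma\nu$, for which $s^2=r^2+o(\rho^2)$.

Next, use $\psi=(1+o(1))\lambda\Theta$ and average the periodic factors. This gives
$$\int_{t_-}^{t_+}\psi\,(\e+\sg\varsigma\nu\hx)\,dt=\rho\int_0^{L'}\big(\bar\e\varphi^2+v\bar\sg^2\varphi^4\big)+o(\rho).$$
Together with Lemma \ref{l:psi}, these estimates show that the first line of \eqref{e:id} integrates to at least
$$\rho\int_0^{L'}\Big(\bar\e\varphi^2+v\bar\sg^2\varphi^4-\frac{\varphi'^2}a\Big)-o(\rho),$$
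whatever the path of $X$. By Lemma \ref{l:phi} and the symmetry of $\varphi$, this is at least $c\rho$. Taking expectations in \eqref{e:id}, we find
$$\widetilde\E_\al\int_{t_-}^{t_+}\psi(M-U)\,dt+\widetilde\E_\al\big[\psi(\hx-X)\big]_{t_-}^{t_+}\ge c\rho .$$

The boundary term at $t_-$ is $O(\rho^{3/2})$. If $L'=L$, so is the one at $t_+$. If $L'=L/2$, the strategy is precautionary, and so $\psi(\hx-X)\le C(M-U)_+$ at $t_+$. In either case
$$\widetilde\E_\al Z\ge c\rho,\qquad\text{where }Z=\int_{t_-}^{t_+}(M-U)_+\,dt+(M-U(t_+))_+\le C/\rho .$$

We now return to $\PP$. Fix $\ell>2$ and let $\ell'=\ell/(\ell-1)$. The Girsanov density has $L^{\ell'}$ norm $e^{(\ell'-1)\mathcal H}$. H\"older's inequality thus gives $\E_\al Z^\ell\ge(c\rho)^\ell e^{-\ell'\mathcal H}$. Since $Z\le C/\rho$, it follows that $\E_\al Z^2\ge\rho^Ce^{-\ell'\mathcal H}$ on $\mathcal A$, with $C$ depending on $\ell$. The Cauchy--Schwarz inequality and Assumption \ref{a:1}(c) then give
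\begin{equation}\label{e:window}
\int_{t_-}^{t_+}l(t)\,dt+l(t_+)\ge c\rho\,\E Z^2\ge\rho^C\,\PP(\mathcal A)\,e^{-\ell'\mathcal H}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
If $\delta>0$, integrate \eqref{e:window} over $t_-\ge0$ against $\delta e^{-\delta t_-}$. If $\delta=0$, take the upper long-run average in $t_-$. In both cases the left side is at most $(1+L'/\rho)e^{\delta L'/\rho}\Delta(U)$. By \eqref{e:PA} and \eqref{e:ent}, uniformly in the strategy,
$$\frac\rho\Ga\log\Delta(U)\ge-\bar gL'-\ell'\,\frac{v\bar\sg^2}2\int_0^{L'}\varphi^4-o(1)\ge-\ell'\,\frac{L'}L(J+\eta)-o(1).$$
Take the infimum over strategies and the lower limit as $\rho\to0$. Then let $\ell\to\infty$ and $\eta\to0$. We obtain
$$\liminf\frac\rho\Ga\log\Delta\ge-J,\qquad\liminf\frac\rho\Ga\log\Dp\ge-\frac J2,$$
even when strategies may depend on the whole path of $\al$. Combining this with \eqref{e:upper} and \eqref{e:J} proves every assertion of the theorem.
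\end{proof}

\subsection{The permanent tie}

\begin{proof}[Proof of Proposition \ref{p:tie}]
Under any admissible strategy, $z=1-X$ is bounded by a fixed constant. By concavity,
$$z'\ge b_x(1,\al)z+\e-(M-U),\qquad b_x(1,1)=1,\quad b_x(1,2)=-1 .$$
Let $s=2\log(1/\e)$, $t_-\ge1$ and $t_+=t_-+2s$. Consider the event that $\al(t_-)=2$ and that $\al$ has exactly one jump in $[t_-,t_+]$, which occurs in $[t_-+s,t_-+s+1]$. Its probability is at least $\e^C$.

On this event, solve $\psi'=-b_x(1,\al)\psi$ with $\psi(t_-)=\e^2$. Then $\psi\le e$, $\int_{t_-}^{t_+}\psi\,dt\ge1/2$ and $\psi(t_+)\le e^2\e^2$. Integrating $(\psi z)'\ge\psi\e-\psi(M-U)$ gives
$$\int_{t_-}^{t_+}(M-U)_+\,dt\ge c\e .$$
By the Cauchy--Schwarz inequality and Assumption \ref{a:1}(c), $\int_{t_-}^{t_+}l(t)\,dt\ge\e^C$ for a larger $C$. Averaging over $t_-\ge1$ as in the preceding proof gives the claim.
\end{proof}

\end{document}
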